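# Dissipativity with respect to a delayed input–output pair: a sharp square law for dynamic output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lima and Madeira (2021) design static gains for discrete-time plants with time-varying input delays by evaluating a QSR supply rate at the delayed input and output. This note determines how far such a certificate extends to dynamic controllers. The plant is linear time-invariant (LTI), controllable and detectable, the delay varies arbitrarily over $h+1\ge2$ consecutive values, and the supply describes a sector of center $K$ and radius $r$. We prove that every causal controller in a concentric sector of radius less than $r^2/\big(2\sqrt{(h+1)r^2+4h\|K\|^2}\big)$ is stabilizing. The exponent 2 is sharp for every delay interval. For $\|K\|=1$ and small $r$, some certified multivariable plant is not stabilized by an LTI controller of radius $O(r^2)$, with a constant depending on the interval. The full radius is retained for memoryless controllers, and for stable LTI controllers of single-input single-output plants.

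**Keywords:** Dissipativity; Time-varying delays; Output feedback; Conic sectors; Discrete-time systems.

## 1 Introduction

A dissipation inequality certifies many controllers at once. If a plant is dissipative for a quadratic supply rate, then, under a detectability assumption, any controller that is strictly dissipative for the opposite supply stabilizes it (Zames, 1966; Willems, 1972; Hill & Moylan, 1977). The controller may be dynamic, nonlinear or time-varying. Madeira (2022) showed that dissipativity also characterizes stabilizability by static output feedback (SOF).

Time-varying delays complicate this picture, because they repeat some samples and discard others. One approach treats the delay as an uncertain operator (Kao & Lincoln, 2004; Kao, 2012). Another seeks conditions under which the delayed plant is dissipative for the current pair $u(k),y(k)$, as LoCicero, Strong and Bridgeman (2024) do for random delays. Interconnection theorems are also available for dynamic supply rates (Khong, Chen & Lanzon, 2022; Repasova & van Waarde, 2026).

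Lima and Madeira (2021) instead evaluate the supply at the delayed pair $u(k-d(k)),y(k-d(k))$. This gives linear matrix inequalities (LMIs) under which the gain at the center of the sector is stabilizing. It does not seem to have been asked whether their notion retains the interconnection theorem. The usual proof fails, since the plant inequality counts each sample as often as the delay selects it, while the controller inequality counts it once. A delay with $h+1$ possible values has $\ell_2$ gain at most $\sqrt{h+1}$, so one might expect that shrinking the sector by this factor is enough.

In this note we show that no fixed factor is enough, and that the right correction is to square the radius. Theorem 1 converts the delayed certificate into an ordinary one, with a radius independent of the dimensions and of the storage function. Theorem 2 gives two cases without any loss. Theorem 3 shows that, for multivariable plants, the exponent 2 is attained on every delay interval with at least two values.

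Two known ideas are used. The first is the convexity of the available storage of a switched linear system (see Philippe, Essick, Dullerud & Jungers, 2016). The second is that periodic sampling can hide a mode (Kalman, Ho & Narendra, 1963). The difficulty in Theorem 3 is to hide a mode under one delay sequence while keeping the dissipation inequality under all of them.

**Notation.** $|\cdot|$ is the Euclidean norm. $\|\cdot\|$ is the spectral norm of a matrix or the $\ell_2$ norm of a sequence, and $\|\cdot\|_T$ is the $\ell_2$ norm over $k\le T$. We write $(\sigma x)(k)=x(k-1)$ and $\Delta x(k)=x(k+1)-x(k)$. The all-ones sequence is $\mathbf 1$. A trajectory on $\mathbb Z$ starts *from rest* if it vanishes for all sufficiently negative times.

## 2 Problem formulation

The plant is

$$x(k+1)=Ax(k)+Bv(k),\qquad y(k)=Cx(k),\tag{1}$$

with $(A,B)$ controllable and $(A,C)$ detectable. It receives the control $u$ through

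$$v(k)=(Du)(k):=u(k-d(k)).\tag{2}$$

The delay is an arbitrary sequence in $\mathcal I=\{d_m,\dots,d_M\}$, where $1\le d_m<d_M$. Set $h=d_M-d_m$ and $N=h+1$.

The supplies $y^\top Qy+2y^\top Su+u^\top Ru$ produced by the LMIs of Lima and Madeira satisfy $R\succ0$ and $SR^{-1}S^\top-Q\succ0$. Completing the square around $K=-R^{-1}S^\top$ and changing input and output coordinates brings any such supply to the form

$$w_r(u,y)=|u-Ky|^2-r^2|y|^2,\qquad r>0 .$$

We call $K$ its center and $r$ its radius. A causal controller, possibly nonlinear and time-varying, has *radius $\delta$* if

$$\sum_{k=0}^T|u(k)-Ky(k)|^2\le\delta^2\sum_{k=0}^T|y(k)|^2+c\quad\text{for all }T,\tag{3}$$

where $c$ may depend on the initial conditions.

**Problem 1.** Suppose that (1)–(2) is dissipative for $w_r$ evaluated at the delayed pair. For which $\delta$ must every controller of radius $\delta$ stabilize it?

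## 3 Theoretical preliminaries

### 3.1 Stability under time-varying delays

A controller *stabilizes* (1)–(2) if $x,u\in\ell_2$ for all initial conditions and all delay sequences. For a static gain this is equivalent to uniform exponential stability. Indeed, if all infinite products from a finite set of matrices tend to zero, they do so at a uniform exponential rate (Daubechies & Lagarias, 1992; Berger & Wang, 1992).

Each sample is selected at most $N$ times, so $\|Du\|_T\le\sqrt N\|u\|_T$. By detectability, $v,y\in\ell_2$ implies $x\in\ell_2$.

### 3.2 Dissipativity conditions

Let $\bar x(k)=(x(k-d_M),\dots,x(k))$. Both inequalities below are required for all trajectories of (1)–(2), all delay sequences and all $k\ge d_M$.

**Definition 1** (Lima & Madeira, 2021). The plant is *delayed-dissipative with radius $r$* if some $V(k,\bar x(k))\ge0$ satisfies

$$\Delta V(k)\le w_r\big(u(k-d(k)),\,y(k-d(k))\big).$$

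**Definition 2.** The plant is *dissipative with radius $r$* if some $\tilde V\ge0$, depending on $\bar x(k)$ and $u(k-d_M),\dots,u(k-1)$, satisfies $\Delta\tilde V(k)\le w_r(u(k),y(k))$.

### 3.3 Convex storage functions

Let $\mathcal H$ be the linear space of histories $\bar x=(x_{-d_M},\dots,x_0)$ compatible with (1). Write $y_d=Cx_{-d}$, and let $\bar x^+(v)$ be the history that follows $\bar x$ under the input $v$.

**Lemma 1.** *The following statements are equivalent.*

*(i) The plant is delayed-dissipative with radius $r$.*

*(ii) $r\|Dy\|_T\le\|v-KDy\|_T$ for every trajectory of (1) from rest, every delay sequence and every $T$.*

*(iii) There is a convex $V:\mathcal H\to[0,\infty)$ with $V(\bar x^+(v))-V(\bar x)\le w_r(v,y_d)$ for all $\bar x\in\mathcal H$, all $v$ and all $d\in\mathcal I$.*

**Proof.** Assume (i). Any trajectory of (1) can be generated with any constant delay $d$, by taking $u(j)=v(j+d)$. Since $V$ depends only on $k$ and $\bar x(k)$, we get $\Delta V(k)\le w_r(v(k),y(k-d))$ for every $d\in\mathcal I$. Shift a trajectory from rest so that it vanishes up to time $d_M$, and sum. The total supply is at least $-V(d_M,0)$. Scaling the trajectory shows that it is nonnegative, which is (ii).

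Assume (ii). Starting from $\bar x$, apply $v=KDy+e$ and define the available storage

$$V(\bar x)=\sup_{T\ge0,\ d(\cdot),\ e(\cdot)}\ \sum_{k=0}^{T-1}\big(r^2|(Dy)(k)|^2-|e(k)|^2\big)\ \ge 0 .$$

By controllability, $\bar x$ can be reached from rest. By (ii), the supply spent in reaching it bounds $V(\bar x)$. For fixed $T$, $d(\cdot)$ and $e(\cdot)$, the signal $Dy$ is affine in $\bar x$, so $V$ is convex. Prescribing the first step in the supremum gives the inequality in (iii). Finally, (iii) clearly implies (i). $\square$

## 4 Main results

### 4.1 The square law

**Theorem 1.** *If the plant is delayed-dissipative with radius $r$, then it is dissipative with the same center and radius*

$$r_*=\frac{r^2}{2\sqrt{Nr^2+4h\|K\|^2}} .$$

*Every controller of radius $\delta<r_*$ stabilizes it.*

**Proof.** Take $V$ from Lemma 1(iii). Put $\kappa=\|K\|/r$ and $\nu=1/(N+4h\kappa^2)$, so that $r_*^2=\nu r^2/4$. Fix $\bar x$, $v$ and a delay $d_0\in\mathcal I$. Define weights $\mu_d=\nu$ for $d\ne d_0$ and $\mu_{d_0}=1-h\nu\ge\nu$, and let

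$$\hat y=\sum_d\mu_dy_d,\qquad t^2=\sum_d\mu_d|y_d|^2 .$$

The input $v$ is the weighted mean of the inputs $v_d=v+K(y_d-\hat y)$. Convexity therefore gives

$$V(\bar x^+(v))-V(\bar x)\le\sum_d\mu_dw_r(v_d,y_d)=|v-K\hat y|^2-r^2t^2 .$$

By the Cauchy–Schwarz inequality,

$$|y_{d_0}-\hat y|^2\le\Big(\frac{(h\nu)^2}{1-h\nu}+h\nu\Big)t^2=\frac{h\,t^2}{1+4h\kappa^2}.$$

Hence $|K(y_{d_0}-\hat y)|\le rt/2$, and $|v-K\hat y|^2\le2|v-Ky_{d_0}|^2+r^2t^2/2$. It follows that

$$\tfrac12\big(V(\bar x^+(v))-V(\bar x)\big)\le|v-Ky_{d_0}|^2-r_*^2\sum_{d\in\mathcal I}|y_d|^2 .\tag{4}$$

This inequality also accounts for the samples that the delay discards.

Along (1)–(2), write $s(j)=w_{r_*}(u(j),y(j))$. With $d_0=d(k)$, inequality (4) gives $\frac12\Delta V(k)\le\sum_ds(k-d)$. Thus

$$\tilde V(k)=\frac1N\Big(\tfrac12V(\bar x(k))+\sum_{d\in\mathcal I}\ \sum_{j=k-d}^{k-1}s(j)\Big)$$

satisfies $\Delta\tilde V(k)\le s(k)$. To check its sign, continue the history $\bar x(k)$ with the feedback $v=Ky_{d_m}$ and sum (4). This yields

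$$\tfrac12V(\bar x(k))\ge r_*^2\sum_{d\in\mathcal I}\ \sum_{j=k-d}^{k-1}|y(j)|^2,$$

so $\tilde V\ge0$.

Finally, summing $\Delta\tilde V\le s$ and using (3) bounds $(r_*^2-\delta^2)\sum_{k=0}^T|y(k)|^2$ uniformly in $T$. Hence $y$, $u$, $v$ and $x$ belong to $\ell_2$. $\square$

The theorem applies to every feasible point of the LMIs of Lima and Madeira. It also shows that the non-strict inequality of Definition 1 suffices for stability, although under $u=Ky$ it only gives $\Delta V\le-r^2|Dy|^2$.

**Corollary 1.** *The gain $K$ stabilizes (1)–(2) if and only if the plant is delayed-dissipative with center $K$ and some radius $r>0$.*

**Proof.** Sufficiency is Theorem 1 with $\delta=0$. Conversely, uniform exponential stability bounds the gain from $e$ to $Dy$ in the loop $v=KDy+e$, uniformly in the delay. This is Lemma 1(ii). $\square$

A bound of the same form holds in the opposite direction.

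**Proposition 1.** *If the plant is dissipative with radius $r$, then it is delayed-dissipative with the same center and radius $r^2/(4\sqrt N\,r+32N\|K\|)$.*

**Proof.** Summation and scaling show that trajectories of (1)–(2) from rest satisfy $r\|y'\|_T\le\|u'-Ky'\|_T$. Fix $T$, a delay sequence and a trajectory $(v,y)$ of (1) from rest. Put $e=v-KDy$ and $\sqrt q=r/(r+8\sqrt N\|K\|)$.

Let $\omega_k$ be independent random variables equal to $1,-1,0$ with probabilities $q/2,q/2,1-q$. In these three cases, use at time $k$ the delay $d_m$, $d_m+1$ or $d(k)$, respectively. Apply $u'(j)=Ky'(j)+\omega_{j+d_m}a(j+d_m)$, where $a(k)=0$ for $k>T$ and

$$\tfrac q2\,a=e+qK\big(D-\tfrac12\sigma^{d_m}-\tfrac12\sigma^{d_m+1}\big)y\quad\text{for }k\le T .$$

The term containing $a$ contributes $\frac q2a(k)$ to $\mathbb Ev'(k)$, and the outputs up to time $k$ are independent of $\omega_k$. Induction gives $\mathbb Ey'=y$ up to time $T$. By Jensen's inequality,

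$$r\|y\|_T\le\sqrt q\,\|a\|\le\frac{2\|e\|_T}{\sqrt q}+4\sqrt{qN}\,\|K\|\|y\|_T .$$

The last term is at most $r\|y\|_T/2$. Combining this with $\|Dy\|_T\le\sqrt N\|y\|_T$ gives Lemma 1(ii) with the stated radius. $\square$

### 4.2 Controllers for which nothing is lost

**Theorem 2.** *Let the plant be delayed-dissipative with radius $r$, and let $\delta<r$.*

*(a) Every memoryless law $u(k)=\phi(k,y(k))$ with $|\phi(k,y)-Ky|\le\delta|y|$ stabilizes it.*

*(b) If $u$ and $y$ are scalar, every law $u=(K+H)y$, where $H$ is a stable finite-dimensional LTI system with $\|H\|_\infty\le\delta$, stabilizes it.*

**Proof.** In case (a), $\Delta V\le-(r^2-\delta^2)|Dy|^2$. Thus $Dy$, $v-KDy$ and $v$ belong to $\ell_2$, and summing (4) gives $y\in\ell_2$.

In case (b), use controllability to extend $(v,x)$ to negative times as a trajectory of (1) from rest. Let $\tilde v=(K+H)v$ and $\tilde y=(K+H)y$, with the filters started from rest. Scalar LTI systems commute, so $(\tilde v,\tilde y)$ is also a trajectory of (1) from rest. The difference $u-\tilde y$ decays exponentially, so $v-D\tilde y\in\ell_2$. Lemma 1(ii) gives

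$$r\|D\tilde y\|_T\le\|\tilde v-KD\tilde y\|_T=\|Hv+K(v-D\tilde y)\|_T .$$

Therefore $(r-\delta)\|v\|_T$ is bounded. Then $\tilde v-KD\tilde y\in\ell_2$, and (4) gives $\tilde y\in\ell_2$, hence $u\in\ell_2$. Lastly, Lemma 1(ii) applied to $(v,y)$ with the constant delay $d_m$ gives $(r-\delta)\|\sigma^{d_m}y\|_T\le\|v-\sigma^{d_m}\tilde y\|_T$. Thus $y\in\ell_2$. $\square$

Time invariance is needed in (b). Take $K=0$, $y=x$ and $\Delta x=\beta(v-x)$, with $0<\beta<1$. From rest, $\|y\|_T\le\|v\|_T$ and $\|\Delta y\|_T\le2\beta\|v\|_T$, so Lemma 1(ii) holds with $r=1/(1+2\beta d_M)$. Let $u(k)$ be the mean of $y(k-h),\dots,y(k)$ when $N$ divides $k$, and zero otherwise. This controller has radius $1/\sqrt N$. Yet $y\equiv1$ is a closed-loop solution when the delay always selects multiples of $N$. Letting $\beta\to0$ also shows that $r_*$ is optimal within a factor 2 when $K=0$.

### 4.3 Sharpness of the square law

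**Theorem 3.** *For all $1\le d_m<d_M$ there are $c_1,r_0>0$ with the following property. For each $r\in(0,r_0)$ there are a minimal stable multivariable plant (1) and matrices $K,K_1$, with $\|K\|=1$ and $\|K_1\|\le c_1r^2$, such that*

*(a) the plant is delayed-dissipative with center $K$ and radius $r$;*

*(b) the controller $u(k)=Ky(k)+K_1y(k-1)$ does not stabilize it.*

*The dimensions of the plant are bounded independently of $r$.*

The plant will have a lightly damped mode that is almost invisible under a sawtooth delay. A departure from the sawtooth may expose the mode, but it will also damp it. We first construct the operator that provides this damping.

Work with complex sequences on $\mathbb Z$. Put $\tau(k)=d(k)-d_m$ and $\zeta=\exp(-\pi\sqrt{-1}/(8N))$, and define

$$(\mathsf D\xi)(k)=\zeta^{\tau(k)}\xi(k-\tau(k)),\qquad E_i=\zeta^i\sigma^i-\mathsf D\quad(0\le i\le h).$$

The *phase* is $\varphi(k)=(k-\tau(k))\bmod N$. Every sequence of residues is the phase of exactly one delay sequence. A *jump* is a time $k$ with $\varphi(k)\ne\varphi(k-1)$, and a *sawtooth* is a delay sequence without jumps. We use three kinds of operators.

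- A *filter* is a polynomial in $\sigma$, divisible by $\sigma^{d_m+1}$, whose coefficients do not depend on the delay sequence.
- A *test* is an operator $\Theta=\mathsf DFE_i$, with $F$ a filter, that vanishes for every sawtooth.
- A *block* is a product $U\Theta$. Here $\Theta=\mathsf DFE_i$ is a test, $U$ is a linear combination of the identity and of products of factors $\mathsf DF'$ with filters $F'$, and all column sums of $U\mathsf DF$ vanish for every sawtooth.

These operators are banded matrices with uniformly bounded entries. Their $k$th row and column depend only on the values of $\tau$ within a fixed distance of $k$. When there are finitely many jumps, the total $\mathcal T(W)=\operatorname{Re}\sum_k(W\mathbf 1)(k)$ of a sum of blocks therefore has finitely many nonzero terms.

**Lemma 2.** *There is a finite sum $W$ of blocks such that $\mathcal T(W)$ is at least the number of jumps, for every delay sequence with finitely many jumps.*

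**Proof.** *Step 1: tests that detect every jump.* For a multiple $L>d_M$ of $N$, let $\Theta_{i,L}=\mathsf D\sigma^{L-i}E_i$. Telescoping gives $\Theta_{i,L}=P_{i,L}(1-\zeta\sigma)$, where

$$(P_{i,L}\xi)(k)=\zeta^{\tau(k)}\Big(\sum_{t=0}^{\tau(l)-1}-\sum_{t=0}^{i-1}\Big)\zeta^t\xi(l-t),\qquad l=k-\tau(k)-L+i .\tag{5}$$

We say that row $k$ *reads* $l$, and give it the sign of $\tau(l)-i$. The row vanishes when $\varphi(l)=\varphi(k)$, so $\Theta_{i,L}$ is a test.

Fix a multiple $\lambda>d_M$ of $N$, and form a list $P_1,\dots,P_J$. It begins with $-P_{h,\lambda}$ and $-P_{h,\lambda+N}$, whose row signs are reversed and hence never negative. It continues, for $i=0,\dots,h-1$ in this order, with the operators $P_{i,s\lambda}$, $1\le s\le h-i$. Let $\Theta_a=P_a(1-\zeta\sigma)$ and $\Lambda=16N\lambda$. Row $k$ of each $P_a$ is supported in $[k-\Lambda,k]$. The list has two properties.

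**(A)** *If row $k$ of $P_a$ is negative, then some $P_b$ with $b<a$ has a positive row within distance $\Lambda$ of $k$.*

Indeed, let $P_a=P_{i,s\lambda}$, and let row $k$ read $l$, with $\tau(l)<i$. Put $i'=i-\tau(l)-1\in[0,i)$. Row $k$ of $P_{i',(s+1)\lambda}$ and row $l$ of $-P_{h,\lambda+N}$ both read $l'=l-\tau(l)-1-\lambda$. The first is positive if $\tau(l')=h$, and the second is positive otherwise.

**(B)** *If $k$ is a jump, then row $k+\lambda-1$ or row $k+\lambda$ of some $P_a$ is nonzero.*

Indeed, suppose that both rows vanish in $P_{0,\lambda},\dots,P_{h,\lambda}$. Then each of $k-1$ and $k$ lies in an interval on which $\tau$ takes the successive values $0,\dots,h$. Either the intervals coincide, or $\tau(k-1)=h$ and $\tau(k)=0$. In both cases $k$ is not a jump.

*Step 2: a short cluster of jumps.* Set $\ell=(8J+4)\Lambda$ and $L=2\ell$. Suppose that there is a jump and that all jumps lie in $[0,\ell]$. Let $\varphi_-$ and $\varphi_+$ be the phases before and after them. Write $g_s=\sum_{t=0}^{s-1}\zeta^t$ and $g(k)=g_{\tau(k)}$, so that $E_0\mathbf 1=(1-\zeta)g$. For $j\ge\ell$, column $j$ of $\mathsf D$ sums to $g_N$ if $j\equiv\varphi_+$ modulo $N$, and is zero otherwise.

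Define

$$W_1=(1-\zeta)^{-1}\mathsf D\sigma^L(\sigma^N-1)E_0 .$$

This is a block, because the column sums of $\mathsf D$ are $N$-periodic for a sawtooth. Its total telescopes to

$$\mathcal T(W_1)=\operatorname{Re}\big(g_N\,g_{(\varphi_+-\varphi_-)\bmod N}\big).$$

This is zero if $\varphi_+=\varphi_-$ and positive otherwise.

Next, take numbers $\beta_0,\dots,\beta_h$ with zero sum, and define

$$W_2=(1-\zeta)^{-1}\mathsf D\Psi\,\Theta_{0,L},\qquad\Psi=g_N^{-1}\sum_{s=0}^h\beta_s\zeta^{-s}\sigma^{L-s}.$$

For a sawtooth of phase $\varphi_+$, column $k$ of $\mathsf D\Psi$ sums to $\beta_s\zeta^{-s}$, where $s=(k-\varphi_+)\bmod N$. The column sums of $\mathsf D\Psi\mathsf D$ then vanish, so $W_2$ is a block.

Suppose that $\varphi_+=\varphi_-$. The sequence $\mathsf D\sigma^Lg$ vanishes for $k<0$, and the columns $k\ge0$ of $\mathsf D\Psi$ have their sawtooth values. Write $g=g^0+(g-g^0)$, where $g^0$ corresponds to the sawtooth of phase $\varphi_+$. The second part contributes nothing to the total, because $\sigma^L(g-g^0)$ is supported after the last jump.

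For the first part, put $q=(\varphi(k)-\varphi_+)\bmod N$. Time $k$ contributes nothing if $q=0$. Otherwise it contributes $\operatorname{Re}(\beta_s\chi)$, where

$$\chi=\zeta^{\tau(k)-s}g_q=\begin{cases}\sum_{t=1}^{q}\zeta^{-t},&q\le s,\\[2pt] \sum_{t=N-q}^{N-1}\zeta^{t},&q>s.\end{cases}$$

Here $\operatorname{Re}\chi>0$ always, $\operatorname{Im}\chi>0$ if $s=h$, and $\operatorname{Im}\chi<0$ if $s=0$. Choose $\beta_0=\mu\sqrt{-1}-(h-1)$, $\beta_h=-\mu\sqrt{-1}$, and $\beta_s=1$ otherwise. For large $\mu$ all these contributions are positive, so $\mathcal T(W_2)>0$.

Only finitely many delay sequences have all their jumps in $[0,\ell]$. Taking first $\mu_2$ and then $\mu_1$ large, the operator $W'=\mu_1W_1+\mu_2W_2$ satisfies the lemma for all of them and for their translates.

*Step 3: long clusters.* Choose $\Lambda'$ so that row $k$ of $W'$ depends only on $\tau$ on $[k-\Lambda',k]$. Group the jumps into clusters by joining consecutive jumps at distance at most $\Lambda'$. Each cluster contributes to $\mathcal T(W')$ as if it were alone.

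A cluster of diameter at most $\ell$ contributes at least its number of jumps. Let $n_*$ be the number of jumps in the other clusters. These clusters contribute at least $-cn_*$ in total, for a fixed $c$. It therefore suffices to find a sum of blocks $W_3$ with $\mathcal T(W_3)\ge c'n_*$ for a fixed $c'>0$, and to add a large multiple of it to $W'$.

Take a multiple $M\ge\ell+\Lambda'+4J\Lambda$ of $\Lambda$. For $2\le s\le2J$, let $\mathcal J_s=[2s\Lambda,M-2s\Lambda)$ and $\Sigma_s=\sum_{t\in\mathcal J_s}\sigma^t$. The length of $\mathcal J_s$ is a multiple of $16N$, so the polynomial $\Sigma_s$ is divisible by $1-\zeta\sigma$. Since $\Theta_a$ vanishes for a sawtooth,

$$W_{ab}=(1-\zeta)^{-1}\Theta_a\frac{\Sigma_{a+b}}{1-\zeta\sigma}\Theta_b$$

is a block, and $W_{ab}\mathbf 1=P_a\Sigma_{a+b}P_b\mathbf 1$. Its total is the sum over $k,k'$ of the terms

$$\theta_{ab}(k,k')=\operatorname{Re}\big[(P_a\Sigma_{a+b})_{kk'}\,(P_b\mathbf 1)(k')\big].$$

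By (5), the bracket is the product of the two row signs and a sum of at most $h^2$ powers $\zeta^t$ with $0\le t\le4h$. A nonzero term thus has the product of the row signs as its sign, and its modulus lies between $\cos(\pi h/(2N))>0$ and $h^2$. A term can be nonzero only if $k-k'\in\mathcal J_{a+b}+[0,\Lambda]$. It is nonzero whenever both rows are nonzero and $[k-k'-\Lambda,k-k']\subset\mathcal J_{a+b}$.

In a negative term, replace the negative row by the positive row given by (A). This lowers $a+b$ and moves $k-k'$ by at most $\Lambda$. Since $\mathcal J_{s-1}=\mathcal J_s+[-2\Lambda,2\Lambda]$, the new term is positive. Each positive term arises in this way from at most $2J(2\Lambda+1)$ negative terms.

Let $W_3=\sum_{a,b}\mu_3^{-(a+b)}W_{ab}$. For large $\mu_3$, the negative terms cancel at most half of the weighted sum of the positive ones. Hence $\mathcal T(W_3)$ is at least a fixed positive multiple of the number of nonzero terms.

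Finally, every jump in a cluster of diameter greater than $\ell$ has another jump at a distance in $(\ell/2,\ell/2+\Lambda']$. This gives at least $n_*/2$ pairs. By (B), each pair gives two nonzero rows with $k-k'\in[\ell/2,\ell/2+\Lambda'+1]$, and so a nonzero term. At most four pairs give the same term. There are thus at least $n_*/8$ nonzero terms. $\square$

**Proof of Theorem 3.** Constants $c$ below depend only on $d_m$ and $d_M$.

*Step 1: two estimates.* Fix any delay sequence. For finitely supported $\xi$, let $\|\xi\|_*^2$ be the sum of $|\xi(k)|^2$ over the jumps. Every banded $Z$ with bounded entries satisfies $\|Z\xi-(Z\mathbf 1)\xi\|\le c\|\Delta\xi\|$, where the second product is pointwise. If $Z\mathbf 1$ is supported within a fixed distance of the jumps, it follows that

$$\|Z\xi\|\le c\big(\|\xi\|_*+\|\Delta\xi\|\big).\tag{6}$$

Take $W$ from Lemma 2. Given a finite interval, hold the phase constant on each side of it and apply the lemma. This shows that the sum over the interval of $\operatorname{Re}(W\mathbf 1)(k)-1_{\{k\text{ is a jump}\}}$ is at least $-c$.

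Apply this bound to each component of the level set $\{|\xi|^2>t\}$, and integrate in $t$. The number of components integrates to half the total variation of $|\xi|^2$, which is at most $\|\xi\|\|\Delta\xi\|$. Since $W\sigma^\lambda\mathbf 1=W\mathbf 1$, we obtain

$$\operatorname{Re}\langle\xi,W\sigma^\lambda\xi\rangle\ge\|\xi\|_*^2-c\|\xi\|\|\Delta\xi\| .\tag{7}$$

*Step 2: the plant.* Multiplying all signals by $\zeta^k$ preserves norms, maps stable LTI systems to stable LTI systems, and turns $D$ into $\hat D=\mathsf D(\zeta\sigma)^{d_m}$. It is therefore enough to construct a complex plant for $\hat D$. One then undoes the multiplication, separates real and imaginary parts, and takes a minimal realization.

Let $0<\alpha<1$. Regard

$$W\sigma^\lambda\xi=\sum_bU_b\mathsf DF_b\,(\zeta^{i_b}\sigma^{i_b}-\mathsf D)\sigma^\lambda\xi$$

as a feedforward network driven by $\xi$, and replace each factor $\mathsf D$ by an external channel.

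- The rightmost $\mathsf D$ is common to all blocks. The plant emits $y_0=\alpha(\zeta\sigma)^{-d_m}\sigma^\lambda\xi$ and uses $v_0/\alpha$ in place of $\mathsf D\sigma^\lambda\xi$.
- Every other $\mathsf D$ acts on some internal signal $\psi_\nu$, $\nu\ge1$. The plant emits $y_\nu=(\zeta\sigma)^{-d_m}\psi_\nu$ and uses $v_\nu$ in place of $\mathsf D\psi_\nu$.

Each $\psi_\nu$ is the output of a filter, so the plant outputs are strictly causal. The network output $o$ is now a linear combination of the inputs $v_\nu$. Add one more input $v_\bullet$, and set

$$\Delta\xi=\alpha^4f,\qquad f=-\alpha^2\xi-o+\sum_{t=0}^h\sigma^tv_\bullet .\tag{8}$$

This plant is stable, with poles among $1-\alpha^6$ and $0$. Define $K$ by $(Ky)_\nu=y_\nu$ for $\nu\ge0$ and $(Ky)_\bullet=0$. Then $\|K\|=1$.

*Step 3: proof of (a).* For a trajectory from rest, write $z=\hat Dy$ and $e=v-Kz$. Then

$$f=-\alpha^2\xi-W\sigma^\lambda\xi+\alpha^{-1}W_0e_0+Ge,\qquad z_\nu=Z_\nu\xi+\alpha^{-1}G_\nu e\quad(\nu\ge1),$$

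where $W_0=\sum_bU_b\mathsf DF_b$, and $G,G_\nu$ are causal with norm at most $c$. Each $Z_\nu$ contains a test as a factor, so it satisfies (6). By the column-sum condition on blocks, the adjoint $W_0^*$ satisfies (6) as well.

Fix $T$, put $\eta=\xi(T+1)$, and truncate $\xi,e,f$ to $k\le T$. Define

$$X^2=\alpha^2\|\xi\|^2+\|\xi\|_*^2+\frac{|\eta|^2}{2\alpha^4},\qquad Y=\frac{\|e\|}{\alpha}.$$

Then $\|f\|\le c(X+Y)/\alpha$ and $\|\Delta\xi\|\le\alpha^4\|f\|+|\eta|\le c\alpha^2(X+Y)$. Summing the increments of $|\xi|^2$ given by (8) yields

$$\frac{|\eta|^2}{2\alpha^4}=\operatorname{Re}\langle\xi,f\rangle+\frac{\alpha^4}2\|f\|^2 .$$

By causality, (6) and (7),

$$\begin{aligned}X^2&\le c\|\xi\|\|\Delta\xi\|+cY\big(\|\xi\|_*+\|\Delta\xi\|\big)+c\|\xi\|\|e\|+\tfrac12\alpha^4\|f\|^2\\&\le cXY+c\alpha(X+Y)^2 .\end{aligned}$$

For small $\alpha$ this implies $X\le cY$. Using (6) and $\|z_0\|_T\le c\alpha\|\xi\|$, we get

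$$\|z\|_T\le c(X+Y)\le c_0\|e\|_T/\alpha,$$

where $c_0$ depends only on $d_m$ and $d_M$. Choosing $\alpha=c_0r$ gives Lemma 1(ii).

*Step 4: proof of (b).* Take a sawtooth, $\xi=\mathbf 1$, and $u_\nu=y_\nu$ for all $\nu\ge0$. Then $o=W\mathbf 1=0$. Let $\nu$ be the channel replacing the left factor $\mathsf D$ of the test $\Theta_{0,L}$ in $W_2$. Its internal signal is $\psi_\nu=(1-\zeta)g$. Apply

$$u_\bullet(k)=\gamma\,y_\nu(k-1),\qquad\gamma=\frac{\alpha^2}{(1-\zeta)g_hg_N}.$$

Then $v_\bullet(k)=\gamma(1-\zeta)g_h\zeta^{\tau(k)}$, and its sum over any $N$ consecutive times is $\alpha^2$. Hence $f=0$, and (8) holds.

These signals are bounded on $\mathbb Z$ and the plant is stable, so they also form a trajectory of its minimal realization. The output $y_0$ does not tend to zero, while $\|K_1\|=|\gamma|\le c_1r^2$. $\square$

Theorems 1 and 3 answer Problem 1 for small radii, up to a constant. Let $\varrho(r)$ be the supremum of the radii $\delta$ that work for all plants and all centers with $\|K\|\le1$. For $r<r_0$,

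$$\frac{r^2}{2\sqrt{Nr^2+4h}}\le\varrho(r)\le c_1r^2 .$$

## 5 Numerical example

For $d(k)\in\{1,2\}$ the loss already appears in an open-loop unstable plant of order five, with two inputs and one output. Let $0<\varepsilon<1/2$, $\rho=1-\varepsilon$ and $K=[1\ \ 0]^\top$, and take a minimal realization of

$$y=-\rho\,\sigma^2(1+\sigma)f,\qquad f=v_1+\sigma v_2-\tfrac12(\sigma+\sigma^2)y .$$

We first verify Lemma 1(ii). Put $z=Dy$ and $e=v-Kz$. By causality we may assume $e\in\ell_2$. Let $\tilde e=e_1+\sigma e_2$ and $q=z-\frac12(\sigma+\sigma^2)y$, so that $f=\tilde e+q$. For either value of the delay,

$$|q(k)|=\tfrac\rho2\,|f(k-3)-f(k-5)| .$$

Hence $\|f\|\le\|\tilde e\|/\varepsilon$. With $\phi=\frac12(1+\sigma^2)f$, the parallelogram law gives

$$\|\phi\|^2=\|f\|^2-\frac{\|q\|^2}{\rho^2}\le\big(\|\tilde e\|+\|q\|\big)^2-\frac{\|q\|^2}{\rho^2}\le\frac{\|\tilde e\|^2}{1-\rho^2}.$$

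Moreover, $z=-\tilde e+\varepsilon f+\rho(2-2\sigma^2-\sigma^3)\phi$. Since $\|\tilde e\|\le\sqrt2\|e\|$ and $\rho^2/(1-\rho^2)\le1/(2\varepsilon)$, the plant is delayed-dissipative with radius $r=1/(3+5/\sqrt\varepsilon)$.

Now apply $u_1(k)=y(k)$ and $u_2(k)=\delta y(k-1)$, and let the delay always select the even sample. For $y(k)=\sin(\pi k/2)$ we have $v_1=0$ and $f=(\delta+\frac12)(1-\sigma)y$. This sinusoid is a closed-loop solution when $\rho(1+2\delta)=1$, that is, when $\delta=\varepsilon/(2\rho)$.

For $\varepsilon=10^{-6}$, the certificate has radius $r\approx2.0\times10^{-4}$, and every memoryless controller of smaller radius stabilizes the plant. One step of memory destroys asymptotic stability at $\delta\approx5.0\times10^{-7}$, about 400 times closer to the center. Theorem 1 guarantees $r_*\approx1.0\times10^{-8}$. As $\varepsilon\to0$, we have $r_*/r^2\to1/4$ and $\delta/r^2\to25/2$.

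## 6 Conclusion

Dissipativity with respect to the delayed pair certifies its whole open sector for memoryless controllers, and for stable LTI controllers of single-input single-output plants. For general controllers, with $\|K\|=1$ and small $r$, it certifies a radius of order $r^2$. This order cannot be improved for any delay interval with at least two values.

The optimal dependence of the constant on the interval remains open, as does the exponent for time-varying controllers of single-input single-output plants. Our examples satisfy Definition 1, but we have not shown that they satisfy the particular LMIs of Lima and Madeira. A restricted class of storage functions might certify a larger sector.
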